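\documentclass[reqno]{amsart}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[One neuron with a closed-form activation function]{One neuron with a closed-form activation function can approximate any univariate function, with thresholds of optimal size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guliyev and Ismailov showed that one hidden neuron with a suitable smooth sigmoidal activation function approximates every continuous function on an interval. Their activation function is glued from infinitely many pieces, and their theorem gives no bound for the threshold. We obtain the same conclusion, with integer parameters and any prescribed nonzero weight, for a real analytic sigmoidal function given by one explicit elementary formula. We also prove that the thresholds are optimal up to a constant factor. For every bounded sequence of polygonal functions with at most exponential slopes that is computable in triply exponential time, the $n$-th term is reproduced within $2^{-n}$ by a neuron with an integer threshold of size $O(n)$. Consequently, on every effectively given compact class of functions, the neuron attains the metric entropy bound up to a bounded number of bits and a doubly exponentially small error.
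\end{abstract}

\maketitle

\section{Introduction}

The size of a neural network can be measured by the number of its neurons or by the number of digits in its parameters. The aim of this paper is to show that, for functions of one variable, an explicit activation function makes both numbers essentially as small as they can be.

A feedforward network with one input and $r$ neurons in a single hidden layer produces the functions
\begin{equation} \label{eq:intro}
c_0 + \sum_{i=1}^{r} c_i \sigma(w_i t - \theta_i).
\end{equation}
The numbers $w_i$ are the \emph{weights} and the numbers $\theta_i$ are the \emph{thresholds}. The activation function $\sigma$ is called \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Cybenko \cite{Cybenko} proved that, for continuous sigmoidal $\sigma$ and unrestricted $r$, the sums \eqref{eq:intro} are dense in $C[a,b]$. Leshno, Lin, Pinkus and Schocken \cite{Leshno} extended this to all continuous nonpolynomial $\sigma$.

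Maiorov and Pinkus \cite{Maiorov} found that $r$ can be kept fixed if a dense sequence of functions is stored along the graph of $\sigma$. Guliyev and Ismailov \cite{GI} reached $r=1$ with an infinitely differentiable, almost monotone sigmoidal function, which they defined piece by piece from a list of all rational polynomials (see also \cite{GI2}). Their threshold is proportional to the position of an approximating polynomial in that list. They point out that this position may be too large for a computer to write down.

Later authors looked for activation functions given by formulas. Universal formulas go back to Boshernitzan \cite{Bosh} and to Laczkovich and Ruzsa \cite{LR}. The latter approximated functions on the whole line by elementary expressions of bounded depth, in which arbitrary real constants are allowed. Yarotsky \cite{Yarotsky} constructed universal networks of fixed size from $\sin$ and $\arcsin$, and asked whether one elementary function, analytic on all of $\mathbb{R}$, can serve this purpose. Zhang, Shen and Yang \cite{ZSY} approximated all univariate continuous functions by networks of width $36$ and depth $5$ with a piecewise elementary activation function.

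The size of the parameters has been studied more recently. We quote the results for functions of one variable and accuracy $\varepsilon$. Fan, Li, Wang and Wang \cite{Fan} approximated Lipschitz functions by networks of depth $5$ whose parameters have magnitude $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$. Cheng, Wang and Wang \cite{Cheng} treated H\"older classes of order $\beta \le 1$. They obtained the optimal order $O(\varepsilon^{-1/\beta})$ for the number of bits, using two hidden layers of one neuron each and a discontinuous activation function with infinitely many tabulated pieces. With an activation function composed of the floor and the exponential, they need more neurons and an additional factor $\log(1/\varepsilon)$. These constructions are designed for particular classes, and the number of bits is at best optimal up to a constant \emph{factor}.

We ask whether one neuron, with an analytic activation function given by a formula, can be optimal for all reasonable classes at once and up to an \emph{additive} constant number of bits. We show that it can, in the precise sense of Theorems \ref{thm:main} and \ref{thm:entropy}. The formula contains no constants other than integers and $\pi$, so no table is hidden in it. For example, a function with Lipschitz constant $L$ on $[0,1]$ is approximated within $\varepsilon$ by $c_0+c_1\sigma(t-\theta)$, where $\theta$ is an integer with at most $L/\varepsilon+O(1)$ binary digits. No method of encoding such functions can use fewer than $L/\varepsilon-1$ digits.

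The idea is to let the leading digits of the threshold describe a Turing machine, which the formula then runs. This is modelled on the invariance theorem of Kolmogorov \cite{Kolmogorov}. That time-bounded computations can be expressed by arithmetic terms is known from Mazzanti \cite{Mazzanti} and from Istrate, Prunescu and Shunia \cite{IPS}. We need a short explicit term and derive one from scratch. In doing so we read binomial coefficients from the digits of large powers, as Robinson \cite{Robinson} did, and compare digits through the parity of binomial coefficients, as Jones and Matijasevi\v{c} \cite{JM} did. The use of shifted staircase functions with a partition of unity follows \cite{Yarotsky}.

\section{The theoretical results}

We first fix the terminology. As in \cite{GI}, a function is \emph{$\lambda$-strictly increasing} if it differs by at most $\lambda$ from a strictly increasing function. A function on an open interval has a \emph{closed form} if it is obtained from the variable, integers and $\pi$ by finitely many arithmetic operations and applications of $\exp$, $\log$, $\sin$ and $\arctan$. Here no denominator may vanish, and logarithms are taken only of positive quantities. Such a function is real analytic. Cosines and powers with positive bases are clearly permitted.

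Put $T_0(y)=y$ and $T_{j+1}(y)=2^{T_j(y)}$. By a \emph{polygonal function} we mean a bounded, continuous, piecewise linear function on $\mathbb{R}$ with finitely many vertices, all having rational coordinates. A sequence of polygonal functions $p_n\colon\mathbb{R}\to[-1,1]$, $n\ge1$, is called \emph{admissible} if there is a constant $\kappa$ such that the slopes of $p_n$ are at most $2^{\kappa n}$ in absolute value and some algorithm, given $n$, prints the vertices of $p_n$ in at most $T_3(\kappa n)$ steps.

Our activation function is
\begin{equation} \label{eq:sigma}
\sigma(t)=\frac{1}{1+2^{-t}}\left(1-\frac{U(x)}{N d_0(x)}\right), \qquad x=16+2^t,
\end{equation}
where $N$ is a positive integer and the functions $d_0$ and $U$ are written out in \eqref{eq:bracket}--\eqref{eq:U}. For each integer $m\ge1$ consider the neuron
\begin{equation} \label{eq:S}
S_m(t)=(4N\nu-2)-4N\nu\,\sigma(t+m), \qquad \nu=\lfloor\log_2 m\rfloor .
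\end{equation}
Its weight is $1$, and its coefficients $c_0$, $c_1$ are integers determined by the threshold $\theta=-m$.

\begin{theorem} \label{thm:main}
Let $\alpha,\lambda>0$ and let $N$ be sufficiently large. Then \eqref{eq:sigma} is a sigmoidal function of closed form, strictly increasing on $(-\infty,\alpha)$ and $\lambda$-strictly increasing on $\mathbb{R}$. On every finite interval $[a,b]$ it has the following properties.
\begin{enumerate}
\item[(i)] For every admissible sequence $(p_n)$ there is a constant $C$ such that, for each $n\ge1$, some positive integer $m\le Cn$ satisfies
$$|p_n(t)-S_m(t)|<2^{-n}, \qquad t\in[a,b].$$
\item[(ii)] For every $w\ne0$, $f\in C[a,b]$ and $\varepsilon>0$ there are integers $c_0$, $c_1$, $\theta$ such that
$$|f(t)-c_1\sigma(wt-\theta)-c_0|<\varepsilon, \qquad t\in[a,b].$$
\end{enumerate}
\end{theorem}

Taking $w=\alpha/(b-a)$ in (ii) gives the theorem of \cite{GI}. The proof rests on the following property of $d_0$ and $U$, which is established in Section 3. Our Turing machines have one tape, with cells indexed by $\mathbb{Z}$. On input $u\ge1$, a machine starts at cell $0$ of a tape that is blank except for a mark in cell $u$. It gives the output $v$ by stopping at cell $v$ of a blank tape. Any algorithm can be brought to this form, with running time polynomial in $u$, $v$ and the original running time.

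\begin{lemma} \label{lem:U}
The functions $d_0$ and $U$ have a closed form on $(4,\infty)$, where they satisfy $0<U<1$ and $d_0(x)>\log_2\log_2x-1$. For every Turing machine there are an interval $J\subset(0,1)$ of positive length and a number $x_0$ such that the following holds whenever $x\ge x_0$ and the fractional part of $\log_2\log_2x$ lies in $J$.
\begin{enumerate}
\item[(a)] $|d_0(x)-\lfloor\log_2\log_2x\rfloor|\le1/x$.
\item[(b)] Let $y\in[1/4,3/4]$. Suppose that on each of the inputs $u=\lfloor x\rfloor$ and $u=\lfloor x+1/2\rfloor$ the machine stops within $2^{2^u}$ steps, with an output $v$ such that $|v/u-y|\le x^{-1/2}$. Then $|U(x)-y|\le2x^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $r=2^t$ and $\psi(r)=U(16+r)/d_0(16+r)$. By the lemma, $\psi$ is analytic in a neighbourhood of $[0,\infty)$, satisfies $0<\psi<1$ on $[0,\infty)$, and tends to $0$ at $+\infty$. Hence $\sigma$ is sigmoidal and differs from $1/(1+2^{-t})$ by less than $1/N$. Moreover,
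$$\frac{d}{dr}\log\sigma=\frac1{r(1+r)}-\frac{\psi'(r)}{N-\psi(r)}.$$
Both monotonicity statements therefore hold if $N\ge1/\lambda$ and $N>1+2^\alpha(1+2^\alpha)\max_{[0,2^\alpha]}|\psi'|$.

We now prove (i). Fix an integer $\ell$ with $2^{\ell-1}\ge1+\max\{|a|,|b|\}$. Consider a machine that acts as follows on input $u$. It computes the rational numbers
$$\xi_u=\frac{\lfloor\log_2u^u\rfloor}{u},\qquad j_u=\lfloor 2^{-\ell}\xi_u\rfloor,\qquad t_u=\xi_u-2^\ell j_u-2^{\ell-1}.$$
It counts the zeros at the end of the binary expansion of $j_u$. If there are $q'$ of them, it deletes the first $q'$ and the last $q'+1$ digits of $j_u$, and reads the remaining digits as an integer $n'$. Its output is
$$v=\lfloor u(2+p_{n'}(t_u))/4\rfloor .$$
Its behaviour on inputs for which these instructions make no sense is irrelevant.

Let $J$ and $x_0$ be given by the lemma for this machine. For every sufficiently large $q$ there is an integer $h$ with exactly $q$ binary digits such that
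$$[h,h+1]\subset\{2^{q-1+z}: z\in J\}.$$
Given $n$, let $m$ be the integer with the binary expansion
\begin{equation} \label{eq:m}
m=\bigl(\,(\text{digits of }h)\,(\text{digits of }n)\,1\underbrace{0\ldots0}_{q}\,1\underbrace{0\ldots0}_{\ell-1}\,\bigr)_2 .
\end{equation}
Then $m\le2^{2q+\ell+2}n$. We show that this $m$ works for all $n$ once $q$ is large enough. The machine does not depend on $q$, and the constants implied below do not depend on $q$, $n$ or $t$.

Let $t\in[a,b]$ and $x=16+2^{t+m}$. By \eqref{eq:m},
\begin{equation} \label{eq:xlarge}
x\ge2^{2^qn}.
\end{equation}
Thus, for large $q$, we have $x\ge x_0$ and $2^{\kappa n}\le x^{1/4}$. Let $u$ be $\lfloor x\rfloor$ or $\lfloor x+1/2\rfloor$. Both $\log_2x$ and $\xi_u$ equal $t+m+O(1/x)$, so they lie at distance less than $2^{\ell-1}$ from $m$. This has two consequences.

First, the binary expansion of $\log_2x$ begins with the digits of $h$. Hence $\log_2\log_2x$ has its fractional part in $J$, and its integer part is $\nu=\lfloor\log_2m\rfloor$.

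Second, $j_u=\lfloor2^{-\ell}m\rfloor$. Hence $q'=q$, $n'=n$ and $t_u=t+O(1/x)$. With $y=(2+p_n(t))/4$ we obtain
$$|v/u-y|=O(2^{\kappa n}/x)=O(x^{-3/4}).$$
The running time is polynomial in $u+T_3(\kappa n)\le u+2^{2^{\sqrt u}}$, so it is at most $2^{2^u}$ for large $q$.

Both parts of the lemma now apply. Since $1-\sigma(t+m)=U(x)/(Nd_0(x))+O(1/x)$ and $\nu\le\log_2\log_2x$, we get
$$S_m(t)=4N\nu(1-\sigma(t+m))-2=4U(x)-2+O(\nu/x)=p_n(t)+O(x^{-1/2}).$$
By \eqref{eq:xlarge} the error is less than $2^{-n}$ for large $q$. This proves (i).

To prove (ii) we may assume $w=1$, after replacing $f(t)$ by $f(t/w)$ on the interval with endpoints $wa$ and $wb$. Write lists of vertices as binary integers in any standard way that allows padding. Let $p_n$ be the polygonal function described by $n$ if it takes values in $[-1,1]$ and has slopes at most $2^n$ in absolute value. Let $p_n=0$ in all other cases. This sequence is admissible, and it contains every polygonal function with values in $[-1,1]$ infinitely often. Take an integer $A>\max|f|$ and an $n$ such that $|f-Ap_n|<\varepsilon/2$ on $[a,b]$ and $A2^{-n}<\varepsilon/2$. With $m$ given by (i), the neuron $AS_m$ is the required one.
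\end{proof}

We next show that these thresholds are optimal. Let $a$ and $b$ be rational, and let $K$ be a nonempty compact subset of the unit ball of $C[a,b]$. Its \emph{entropy number} $e_k(K)$ is the infimum of all $\varepsilon$ such that $K$ can be covered by $2^k$ balls of radius $\varepsilon$ in $C[a,b]$. No method that describes its approximants by $k$ bits, whether or not it uses networks, has a smaller worst-case error on $K$. The corresponding error of our neuron is
$$E_k(K)=\sup_{f\in K}\ \min_{1\le m\le2^k}\|f-S_m\|_{C[a,b]}.$$

Call $K$ \emph{effective} if there are a constant $\kappa$ and an algorithm that, given an integer $r\ge2$, lists in at most $2^{r^\kappa}$ steps a finite set $K_r$ of polygonal functions with the following two properties. Their slopes are at most $r^\kappa$ in absolute value, and the Hausdorff distance between $K_r$ and $K$ in $C[a,b]$ is at most $1/r$. The list need not be economical in any way.

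\begin{theorem} \label{thm:entropy}
For every effective class $K$ there is an integer $C$ such that
$$e_{k+C}(K)\le E_{k+C}(K)\le e_k(K)+2^{-2^k}, \qquad k=0,1,2,\ldots.$$
\end{theorem}

\begin{proof}
The first inequality follows from the definitions. For the second, put $r=2^{2^k+2}$. By exhaustive search, find a partition of $K_r$ into at most $2^k$ parts for which the largest diameter of a part in $C[a,b]$ is minimal. A cover of $K$ by balls of radius $\varepsilon$ yields a cover of $K_r$ by balls of radius $\varepsilon+1/r$. Hence this diameter is at most $2(e_k(K)+1/r)$.

Number the parts by integers $0\le i<2^k$. For $n=2^{k+1}+i$, let $p_n$ be the mean of the pointwise maximum and the pointwise minimum of the $i$-th part, truncated to $[-1,1]$. Do this for every $k$, and put $p_n=0$ for all remaining $n$. Each $f\in K$ lies within $e_k(K)+2/r$ of one of the means, and truncation does not increase this distance.

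For $n=2^{k+1}+i$ we have $r\le2^{2n}$. Therefore the slopes of $p_n$ are at most $2^{2\kappa n}$, the set $K_r$ has at most $T_2(2\kappa n)$ elements, and at most $n^{T_2(2\kappa n)}$ partitions are examined. So $(p_n)$ is admissible, with a larger constant in place of $\kappa$. It remains to apply Theorem \ref{thm:main}(i) and to note that $n<2^{k+2}$ and $2/r+2^{-n}\le2^{-2^k}$.
\end{proof}

If $K$ contains a nondegenerate line segment, then $e_k(K)\ge c2^{-k}$ for some $c>0$, so the term $2^{-2^k}$ is negligible in comparison with $e_k(K)$.

\begin{remark}
H\"older balls of every rational order are effective. Indeed, let $K$ be the unit ball of $C^{j,\beta}[-1,1]$, where $0<\beta\le1$ is rational and the norm is the larger of $\max|f|$ and the H\"older constant of $f^{(j)}$. Given $f\in K$ and a small $\eta>0$, average $f((1-\eta)t+\eta y)$ over $|y|\le1$ with a fixed smooth kernel. The result lies in $K$ and is within $O(\eta^\beta)$ of $f$, and its derivatives up to order $j+2$ are bounded by $\eta^{-O(1)}$. Approximating it in $C^{j+1}$, we find within $O(\eta^\beta)$ of $f$ a rational polynomial of norm at most $1+\eta$, whose degree and coefficient lengths are $\eta^{-O(1)}$. The norms of all polynomials of this size can be computed within $\eta$, by sampling, in $2^{\eta^{-O(1)}}$ steps. Those with computed norm at most $1+2\eta$ lie within $3\eta$ of $K$. Their polygonal interpolants form the required list, the slopes being controlled by Markov's inequality.
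\end{remark}

\begin{remark}
The function $\sigma$ imitates other activation functions at the cost of a constant factor in the threshold. Suppose that $|\varrho-\tilde p_n|\le2^{-n}$ on $[-n,n]$ for some admissible sequence $(\tilde p_n)$, and let $[a,b]\subset[-l,l]$ with an integer $l\ge1$. Apply Theorem \ref{thm:main}(i) to $p_1=0$, $p_{2j+2}(t)=\tilde p_{j+l}(t-j)$ and $p_{2j+3}(t)=\tilde p_{j+l}(t+j)$, $j\ge0$. For every integer $\theta$ we obtain $m\le C(1+|\theta|)$ such that $|\varrho(t-\theta)-S_m(t)|\le2^{-|\theta|}$ on $[a,b]$.
\end{remark}

\begin{remark}
Some bound on the running time is necessary in Theorem \ref{thm:main}(i). Take $n^2$ equally spaced rational points $t_m$ in a fixed subinterval of $[a,b]$. Since $\sigma$ is computable, one can compute $p_n$ with slopes $O(n^2)$ and values $p_n(t_m)=\pm1$ such that $|p_n(t_m)-S_m(t_m)|\ge1/2$ for all $m\le n^2$. Also, $\lambda$-monotonicity cannot be replaced by monotonicity, since a monotone neuron approximates only monotone functions.
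\end{remark}

\section{Closed-form construction of the universal sigmoidal function}

Steps 1 and 2 define $d_0$ and $U$. Steps 3--6 prove Lemma \ref{lem:U}.

\medskip
\textbf{Step 1.} \textit{An analytic substitute for the integer part.}

For $x>4$ put $\delta=1/T_6(x)$ and
\begin{equation} \label{eq:bracket}
[y]=y-\frac12+\frac1\pi\arctan\frac{\sin2\pi y}{1+\delta-\cos2\pi y},\qquad\langle y\rangle=y-[y].
\end{equation}
For all real $y$ we have $y-1<[y]<y$ and $0<\langle y\rangle<1$. Let $y\notin\mathbb{Z}$. If $\delta$ is replaced by $0$, the fraction in \eqref{eq:bracket} becomes $\cot\pi y$, and $[y]$ becomes $\lfloor y\rfloor$. The derivative of the arctangent with respect to $\delta\ge0$ is at most $1/|2\sin\pi y|$ in absolute value. Hence
\begin{equation} \label{eq:floor}
\bigl|[y]-\lfloor y\rfloor\bigr|\le\frac{\delta}{\operatorname{dist}(y,\mathbb{Z})}.
\end{equation}

\medskip
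\textbf{Step 2.} \textit{The formula.}

Imitating the continued fraction algorithm, define $d_0,\ldots,d_8$ by
\begin{equation} \label{eq:d}
z_0=\log_2\log_2x,\qquad z_{i+1}=1/\langle z_i\rangle,\qquad d_i=[z_i].
\end{equation}
For $u>0$ set
\begin{equation} \label{eq:V}
\begin{gathered}
W=u\,2^{2^u},\quad B=1+d_1,\quad P=B^{W^2},\quad R=\frac{P-1}{d_1},\quad Y=2^{P^4},\quad X=Y^P,\\
F=(1+X)^{d_2R+d_3+d_4B^u}\Bigl(1+Y(1+X)^{d_5B^{W-1}-d_6}\Bigr)^{d_7R},\\
G=X\left\langle\frac1X\left[\frac{F}{X^{d_8R}}\right]\right\rangle,\qquad
H=\left\langle\frac{YG^P}{P(Y-1)(X-1)}-\frac RP\right\rangle,\\
V(u)=\left\langle\frac{\log H}{u\log B}\right\rangle .
\end{gathered}
\end{equation}
Finally, put
\begin{equation} \label{eq:U}
U(x)=\sin^2(\pi x)\,V([x])+\cos^2(\pi x)\,V([x+1/2]).
\end{equation}

For $x>4$ all $z_i$ exceed $1$, so all $d_i$ are positive. It follows that $B,P,Y,X>1$ and $G,H>0$. Thus every operation is legitimate, and $d_0$ and $U$ have a closed form. The inequalities $0<U<1$ and $d_0>z_0-1$ follow from Step 1.

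By the \emph{exact evaluation} of \eqref{eq:d}--\eqref{eq:U} we mean the one in which $[\,\cdot\,]$ and $\langle\,\cdot\,\rangle$ are replaced by the true integer and fractional parts. Steps 3--5 deal with the exact evaluation.

\medskip
\textbf{Step 3.} \textit{Encoding a machine by eight integers.}

Fix a Turing machine. Number the possible contents of a cell, including the state of the machine if the head is there, by $0,1,\ldots,\gamma-1$. Let $0$ stand for a blank cell without the head. We agree that the head disappears one step after the machine stops. The new content of a cell is then a function $\Phi(s,s',s'')$ of the old contents of its left neighbour, itself and its right neighbour, and $\Phi(0,0,0)=0$.

Put $k=\gamma^3+2$ and define $\varphi$ on $\{0,\ldots,k-1\}$ as follows. Set $\varphi(\gamma^2s+\gamma s'+s'')=\Phi(s,s',s'')$. Let $\varphi(\gamma^3)$ and $\varphi(\gamma^3+1)$ be the initial contents of cell $0$ and of the marked cell, respectively. Take a power of two $Z\ge8k^2$, put $B=Z^k$, and consider the positive integers
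\begin{align*}
d_1&=B-1, & d_2&=(Z-1+k)Z^{k-1}+\frac Z2\sum_{\tau=0}^{k-2}Z^\tau,\\
d_3&=\gamma^3Z^{k-1}, & d_4&=(\gamma^3+1)Z^{k-1},\\
d_5&=(1+\gamma B+\gamma^2B^2)\sum_{\tau=0}^{k-1}\varphi(\tau)Z^{k-1-\tau}, & d_6&=\sum_{\tau=0}^{k-1}(k+\tau)Z^{k-1-\tau},\\
d_7&=\sum_{\tau=0}^{k-1}Z^\tau, & d_8&=(Z-1)Z^{k-1}.
\end{align*}
Let $J$ be the interval filled by the continued fractions
$$1/(d_1+1/(d_2+\cdots+1/(d_8+\xi)\cdots)),\qquad1/3\le\xi\le2/3.$$
If the fractional part of $z_0$ lies in $J$, the exact evaluation of \eqref{eq:d} returns these $d_1,\ldots,d_8$. Moreover, the distances of $z_0,\ldots,z_8$ from $\mathbb{Z}$ are then bounded below by a positive constant depending only on the machine.

\medskip
\textbf{Step 4.} \textit{Encoding a computation by an odd coefficient.}

Let $u\ge8$ be an integer. Suppose that on input $u$ the machine stops after $T\le2^{2^u}$ steps with output $v$, where $0\le v\le u-3$. Only cells $i$ with $|i|\le u+T\le W/4$ ever have nonzero content.

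For $-W/2\le i<W/2$, let $s_{jW+i}$ be the content of cell $i$ at time $j$, taken to be $0$ for $j<0$ and for $j>T$. In this sequence consecutive configurations are separated by long runs of zeros, and $s_i=0$ for $i<0$. Therefore, for all $i\ge0$,
\begin{equation} \label{eq:rec}
s_i=\varphi(\tau_i),\qquad\tau_i:=\gamma^2s_{i-W-1}+\gamma s_{i-W}+s_{i-W+1}+\eta_i\in\{0,\ldots,k-1\},
\end{equation}
where $\eta_0=\gamma^3$, $\eta_u=\gamma^3+1$ and $\eta_i=0$ otherwise. The last nonzero $s_i$ has index $TW+v$. So the last nonzero $\tau_i$ has index
\begin{equation} \label{eq:istar}
i_*=(T+1)W+v+1<W^2.
\end{equation}

Denote the exponents in \eqref{eq:V} by
$$A=d_2R+d_3+d_4B^u,\quad D=d_5B^{W-1}-d_6,\quad M=d_7R,\quad M'=d_8R.$$
These are positive integers, since $R=\sum_{0\le i<W^2}B^i$ and $d_6<B<d_5$. Put
$$g(\zeta)=\sum_{y=0}^M\binom My\binom{A+Dy}{M'}\zeta^y,\qquad y_*=\sum_{0\le i<W^2}Z^{\tau_i}B^i .$$
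We claim that, coefficient by coefficient,
\begin{equation} \label{eq:odd}
g(\zeta)\equiv\zeta^{y_*}\pmod2 .
\end{equation}

By Lucas' theorem, $\binom nj$ is odd if and only if no binary digit of $j$ exceeds the corresponding digit of $n$. Thus $\binom My$ is odd precisely when
$$y=\sum_{0\le i<W^2}\ \sum_{\tau=0}^{k-1}y_{i,\tau}Z^{ki+\tau},\qquad y_{i,\tau}\in\{0,1\}.$$
Likewise, $\binom{A+Dy}{M'}$ is odd precisely when the base $Z$ digits of $A+Dy$ in the positions $ki+k-1$, $0\le i<W^2$, all equal $Z-1$.

For $y$ of the above form put $\varphi_i=\sum_\tau\varphi(\tau)y_{i,\tau}$, with $\varphi_i=0$ for $i<0$. Expand $A+Dy$ in powers of $Z$ according to the formulas of Step 3, without carrying. The absolute values of the coefficients of $D$ add up to at most $k(\gamma^3-1)+2k^2<3k^2$. Hence, in a position below $kW^2$ that is not of the form $ki+k-1$, the coefficient of $A+Dy$ differs from $Z/2$ by less than $3k^2$, and so lies in $[0,Z-1]$. In position $ki+k-1$, $i<W^2$, the coefficient is $Z-1+\Delta_i$, where
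$$\Delta_i=k+\gamma^2\varphi_{i-W-1}+\gamma\varphi_{i-W}+\varphi_{i-W+1}+\eta_i-\sum_{\tau=0}^{k-1}(k+\tau)y_{i,\tau},\qquad|\Delta_i|<Z.$$
If $\Delta_0=\cdots=\Delta_{i-1}=0$, no carry reaches position $ki+k-1$, and the digit there equals $Z-1$ if and only if $\Delta_i=0$. Consequently, $\binom{A+Dy}{M'}$ is odd if and only if $\Delta_i=0$ for all $i<W^2$.

These equations can be solved in succession. Suppose that $\varphi_j=s_j$ for $j<i$. By \eqref{eq:rec}, the equation $\Delta_i=0$ reads $\sum_\tau(k+\tau)y_{i,\tau}=k+\tau_i$. The right side lies in $[k,2k)$, so the equation holds if and only if $y_{i,\tau}=1$ for $\tau=\tau_i$ and for no other $\tau$. In that case $\varphi_i=s_i$. Thus $y_*$ is the unique solution, and \eqref{eq:odd} follows.

\medskip
\textbf{Step 5.} \textit{Reading the output.}

From $d_2\le2B$, $d_3,d_4<B$ and $d_5<B^4$ we get $A\le5P$ and $D+1\le P$. Also $M=(P-1)/(Z-1)\le P/2$. Hence
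$$A+(D+1)M\le P^2,\qquad g(1)\le2^A(1+2^D)^M\le2^{P^2}.$$

The number $F$ is the value at $\zeta=X$ of the polynomial
$$(1+\zeta)^A\bigl(1+Y(1+\zeta)^D\bigr)^M=\sum_{y=0}^M\binom MyY^y(1+\zeta)^{A+Dy}.$$
Its coefficients are nonnegative integers with sum at most $2^{P^2}Y^M\le X/4$. Its constant term is positive, and its coefficient of $\zeta^{M'}$ is $g(Y)$. Therefore the fractional part of $F/X^{M'}$ lies between $X^{-M'}$ and $1/4$, and the integer part is congruent to $g(Y)$ modulo $X$. This gives
$$G=g(Y),\qquad1\le G\le X/4.$$

Write $g(\zeta)^P=\sum_{j=0}^{PM}g_j\zeta^j$. If two integer polynomials are congruent modulo $2^e$, $e\ge1$, then their squares are congruent modulo $2^{e+1}$. Since $P$ is a power of two, \eqref{eq:odd} implies $g(\zeta)^P\equiv\zeta^{Py_*}\pmod P$. Hence
$$\sum_jg_j\lfloor j/P\rfloor\equiv y_*\pmod P.$$
Since $X=Y^P$, multiplying two geometric series gives
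$$\frac{Y}{(Y-1)(X-1)}=\sum_{l\ge0}\lfloor l/P\rfloor Y^{-l}.$$
Multiply this by $G^P=\sum_jg_jY^j$. The terms with $l<j$ are multiples of $Y$, and hence of $P$. The terms with $l=j$ add up to $y_*$ modulo $P$. The terms with $l>j$ add up to a number $\rho$ satisfying
$$0\le\rho\le g(1)^P\sum_{e\ge1}(M+e)Y^{-e}\le\frac{4P\,2^{P^3}}{Y}<1.$$

Now $y_*-R=\sum_i(Z^{\tau_i}-1)B^i$ is an integer with $B^{i_*}\le y_*-R<B^{i_*+1}$, and it is less than $M$. We conclude that
$$H=\frac{y_*-R+\rho}{P},\qquad\frac1P\le H\le\frac12,\qquad i_*-W^2\le\frac{\log H}{\log B}\le i_*+1-W^2.$$
Since $u$ divides $W$, \eqref{eq:istar} shows that $i_*-W^2\equiv v+1\pmod u$. Thus the exact evaluation gives
\begin{equation} \label{eq:output}
\frac{v+1}u\le V(u)\le\frac{v+2}u .
\end{equation}
In particular, $1/u\le V(u)\le1-1/u$.

\medskip
\textbf{Step 6.} \textit{Returning to the analytic formula.}

Let $x$ be large, with the fractional part of $\log_2\log_2x$ in $J$. By Step 3 and \eqref{eq:floor}, $d_0$ differs from $\lfloor z_0\rfloor$ by $O(\delta)$. This proves part (a) of the lemma.

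Assume the hypothesis of part (b). Then Steps 4 and 5 apply to both values of $u$. Suppose first that $\operatorname{dist}(x,\mathbb{Z})\ge1/x$, and consider the exact evaluation of $V([x])$, starting from $x$. It consists of a fixed number of arithmetic operations, powers, logarithms and integer parts. By Step 5, all numbers occurring in it are at most $2^{P^8}$ in absolute value. For large $x$ we have $P\le T_3(u+3)$ and $u\le x+1$, so this bound is less than $\Lambda:=T_5(x)$. By Steps 3 and 5, all denominators, bases of powers and arguments of logarithms are at least $1/\Lambda$, and all arguments of integer parts are at distance at least $1/\Lambda$ from $\mathbb{Z}$.

Suppose that the arguments of one operation are perturbed by at most $\eta\le\Lambda^{-4}$. For an arithmetic operation or a logarithm, the result changes by at most $\Lambda^4\eta$. The same holds for a power $\xi^\beta$, because $\beta\log\xi$ changes by at most $3\Lambda^2\eta$ and $\xi^\beta\le\Lambda$. An integer part does not change at all, and by \eqref{eq:floor} its replacement with $[\,\cdot\,]$ causes an error of at most $2\Lambda\delta$. Recall that $\delta=2^{-\Lambda}$. Induction on the number of operations shows that, for large $x$, all errors are at most $\Lambda^{O(1)}2^{-\Lambda}\le\Lambda^{-4}$.

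Together with \eqref{eq:output}, this shows that the analytic value satisfies
$$|V([x])-y|\le x^{-1/2}+O(1/x).$$
If instead $\operatorname{dist}(x,\mathbb{Z})<1/x$, then $\sin^2\pi x\le\pi^2/x^2$, while $|V([x])-y|<1$. In both cases
$$\sin^2(\pi x)\,|V([x])-y|\le\sin^2(\pi x)\,x^{-1/2}+O(1/x).$$
The same argument applies to $V([x+1/2])$, with $\cos^2\pi x$ in place of $\sin^2\pi x$. Adding the two estimates, we obtain $|U(x)-y|\le2x^{-1/2}$ for large $x$. The proof of Lemma \ref{lem:U} is complete.

\section{The algorithm for finding the numbers $c_0$, $c_1$ and $\theta$}

For Lipschitz functions no search is needed to find the parameters. Let $a$ and $b$ be rational, let $f$ have Lipschitz constant $L>0$ on $[a,b]$, and put $L_1=L(b-a)$. We use the polygonal net of Kolmogorov and Tikhomirov \cite{KT}.

\medskip
\textbf{Step 1.} \textit{Fixing an admissible sequence.}

Put $p_1=0$. For $n=(1\beta_1\ldots\beta_k)_2$ let $t_i=a+i(b-a)/k$. Let $p_n$ be the polygonal function with vertices over $t_0,\ldots,t_k$ such that
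$$p_n(a)=0,\qquad p_n(t_i)-p_n(t_{i-1})=(2\beta_i-1)/k.$$
This sequence is admissible. Let $h$, $q$ and $\ell$ be the integers attached to it in the proof of Theorem \ref{thm:main}. They do not depend on $f$, $L$ or $\varepsilon$.

\medskip
\textbf{Step 2.} \textit{Finding the digits of $n$.}

Put $g=(f-f(a))/L_1$ and $k=\lceil L_1/\varepsilon\rceil+1$. For $i=1,\ldots,k$ in turn, take $\beta_i=1$ if $g(t_i)\ge p_n(t_{i-1})$, and $\beta_i=0$ otherwise. The value $p_n(t_{i-1})$ depends only on the digits already chosen.

Then $|g-p_n|\le1/k$ on $[a,b]$. Indeed, suppose that this holds at $t_{i-1}$ and that $\beta_i=1$. The difference $g-p_n$ is nonincreasing on $[t_{i-1},t_i]$. It starts at a value at most $1/k$ and ends at $g(t_i)-p_n(t_{i-1})-1/k\ge-1/k$. The case $\beta_i=0$ is symmetric.

\medskip
\textbf{Step 3.} \textit{Writing down the parameters.}

Form $m$ by \eqref{eq:m}, put $\nu=\lfloor\log_2m\rfloor$, and set
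$$\theta=-m,\qquad c_1=-4N\nu L_1,\qquad c_0=f(a)+(4N\nu-2)L_1.$$
Since $2^k\le n<2^{k+1}$ and $k\ge2$, we obtain for $t\in[a,b]$
$$|f(t)-c_1\sigma(t-\theta)-c_0|<L_1\left(\frac1k+2^{-2^k}\right)<\frac{L_1}{k-1}\le\varepsilon,$$
and
$$\log_2|\theta|\le\frac{L(b-a)}{\varepsilon}+2q+\ell+5.$$

Only the additive constant in the last bound can be improved. For $j=\lfloor L_1/\varepsilon\rfloor\ge1$, the $2^j$ functions $L_1p_n$ with $2^j\le n<2^{j+1}$ vanish at $a$, have Lipschitz constant $L$, and are pairwise at distance at least $2\varepsilon$. Any method with error less than $\varepsilon$ therefore needs at least $2^j>2^{L(b-a)/\varepsilon-1}$ different approximants for them.

\begin{remark}
The constant $q$ is very large, and we have not tried to reduce it. Also, the formula for $\sigma$ contains towers of exponentials, so that, unlike the function of \cite{GI}, it is not suited to direct numerical evaluation. For the neurons constructed above this evaluation can be bypassed, because $S_m$ agrees with the known function $p_n$ within $2^{-n}$ on $[a,b]$.
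\end{remark}

\end{document}
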